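# Gevrey thresholds for escaping the native space by interpolation at quasi-uniform nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehring, Vogel and Haasdonk asked for a lower bound, growing with the number $n$ of quasi-uniform nodes, on the Lebesgue constants of infinitely smooth translation-invariant kernels. We show that no such bound holds for the whole class. We construct one infinitely smooth sum of Gaussians whose Lebesgue constants tend to $1$ along a set of $n$ of upper density one, in every dimension, on every bounded Lipschitz domain and for all quasi-uniform nodes.

We then determine the Gevrey classes $\mathcal G^s$ that contain an integrable kernel whose interpolants converge for all continuous targets along some nested quasi-uniform sequence, with any number of nodes added per step. The condition is $s\ge2$ for uniform convergence on cubes and for $L^2$-convergence on polytopes. It is $s\ge 2N/(2N-1)$ for $L^2$-convergence on bounded $C^2$ domains in $\mathbb R^N$. On polytopes, for $1\le s<2$, the Lebesgue constants of every integrable kernel in $\mathcal G^s$ at quasi-uniform nodes eventually exceed $\exp(c\,n^{(2/s-1)/N}/\log^2n)$. The order of this exponent is best possible for the class.

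**Key words:** kernel interpolation, convergence beyond the native space, Lebesgue constant, Gevrey classes

**MSC:** 41A05, 41A17, 41A30, 41A63, 46E22

## 1 Introduction

Kernel interpolation reconstructs a function from its values at scattered nodes in a domain $\Omega\subset\mathbb R^N$. Its standard theory concerns targets in the native space of the kernel. Ehring, Vogel and Haasdonk [11] studied when interpolation *escapes* this space and converges for every $f\in C(\overline\Omega)$. For Sobolev kernels and nested quasi-uniform nodes they proved convergence in $L^2(\Omega)$. On intervals, for a subclass of these kernels, they bounded the Lebesgue constants $\Lambda_{X_n}$ and obtained uniform convergence.

In [11, Section 6] they conjecture that the Lebesgue constants of the Gaussian are unbounded. They pose the problem of proving a quantitative lower bound that grows with $n$, both for the Gaussian and for infinitely smooth translation-invariant kernels in general. This leads to our question: how smooth can a kernel be if it is still to escape its native space?

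The existing literature suggests a division between finite and infinite smoothness.

**(i)** For Sobolev kernels and quasi-uniform nodes, $\Lambda_{X_n}=O(\sqrt n)$ [8]. Uniform bounds hold for certain kernels on closed manifolds [13], on infinite grids [3] and on intervals [11].

**(ii)** For the Gaussian, the experiments in [8, 11] show growing Lebesgue constants. On an interval, the Runge phenomenon for Gaussian and inverse quadratic kernels is analyzed in [16, 17]. Other drawbacks of very smooth kernels are discussed in [14].

**(iii)** No stable method for equispaced data on an interval converges faster than root-exponentially for all analytic functions [18]. This rests on the polynomial estimate of Coppersmith and Rivlin [6] and is extended to other univariate nodes in [1].

**Main contributions.** We show that the division lies inside the class of infinitely smooth kernels. Theorem 5.3 gives a fixed $C^\infty$ radial kernel, a positive sum of Gaussians, such that
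$$\liminf_{n\to\infty}\Lambda_{X_n}=1$$
for all quasi-uniform $n$-point sets $X_n$ in every bounded Lipschitz domain. The general form of the problem in [11] therefore has a negative answer. To our knowledge, no fixed integrable $C^\infty$ translation-invariant kernel was known to have bounded Lebesgue constants along nodes that fill a bounded domain.

We also locate the thresholds. Let $\mathcal G^s$ denote the integrable positive definite translation-invariant kernels of Gevrey order $s\ge1$. Theorems 4.5 and 5.5 show that some kernel in $\mathcal G^s$ escapes along some nested quasi-uniform sequence exactly in the following cases.

| Domain | Error norm | Condition |
|---|---|---|
| interval or cube | supremum | $s\ge2$ |
| Lipschitz, with a corner (Definition 3.1) | $L^2$ | $s\ge2$ |
| $C^2$ boundary | $L^2$ | $s\ge 2N/(2N-1)$ |

As in the convergence criterion of [11], the sequences may add many nodes at each step, and our examples use this freedom.

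Below the thresholds, Theorem 3.3 gives the requested lower bound, even for the operator norm from $C(\overline\Omega)$ to $L^1(\Omega)$. It covers every integrable analytic kernel on every bounded Lipschitz domain, and hence the Gaussian conjecture. On domains with a corner, Theorem 4.4 shows that the bound is best possible for each class $\mathcal G^s$ with $1\le s<2$, including its logarithmic factor.

The lower bound follows the strategy of [18], which is to test the method on polynomials that are small at the nodes. The examples are lacunary sums of kernels and draw on three known ideas. Wide kernels act like polynomials [10], a narrow spike added to a kernel imitates regularization [12], and potential kernels satisfy a maximum principle [7].

Section 2 collects background, and Section 3 proves the lower bounds. Section 4 introduces lacunary sums and treats the $L^2$-norm. Section 5 treats the supremum norm, and Section 6 concludes.

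## 2 Background on kernel interpolation

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain. Thus there are $R>0$ and $\eta\in(0,\pi/2)$ such that each $x\in\Omega$ is the vertex of a closed convex cone $\mathcal C_x\subset\Omega$ of radius $R$ and half-angle $\eta$.

For $X=\{x_1,\dots,x_n\}\subset\Omega$ with $n\ge2$, put
$$h=\sup_{x\in\Omega}\min_i|x-x_i|,\qquad q=\tfrac12\min_{i\ne j}|x_i-x_j|.$$
We call $X$ *$\rho$-uniform* if $h\le\rho q$. In that case a volume comparison gives
$$c\,n^{-1/N}\le q\le h\le C\,n^{-1/N}.\tag{2.1}$$
A sequence of sets is *quasi-uniform* if all its members are $\rho$-uniform for one $\rho$. The symbol $X_n$ always denotes a set of exactly $n$ points. Nested quasi-uniform sequences $(X_n)$ exist: place each new node at distance at least $h/2$ from the previous ones.

We write $\|g\|_S=\sup_S|g|$ and $|g|_X=(\sum_i|g(x_i)|^2)^{1/2}$. The space $\mathcal P_m$ consists of the polynomials of total degree at most $m$. Positive constants $c,C$ may depend on $\Omega$, $\rho$, $s$ and the fixed kernel. They never depend on $X$, on a degree, or on the level of a construction.

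### 2.1 Translation-invariant kernels of Gevrey class

Let $\widehat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. A *kernel* is a nonzero real even function $\Phi\in C(\mathbb R^N)\cap L^1(\mathbb R^N)$ with $\widehat\Phi\ge0$, as in [11, Section 2.1]. Then $\widehat\Phi\geq c$ on some cube, and the matrices $\Phi_X=(\Phi(x_i-x_j))_{i,j}$ are positive definite. The native space has the norm
$$\|f\|_\Phi^2=(2\pi)^{-N}\int|\widehat f|^2/\widehat\Phi .$$
The interpolation operator $\Pi_X=\Pi_X^\Phi$ maps onto $\operatorname{span}\{\Phi(\cdot-x_i)\}$ and is an orthogonal projection in this norm [22]. The Lebesgue constant $\Lambda_X\ge1$ is its operator norm on $C(\overline\Omega)$.

**Definition 2.1.** For $s>0$, a kernel belongs to $\mathcal G^s$ if it is smooth and
$$\|\partial_v^r\Phi\|_\infty\le C^{r+1}(r!)^s$$
for some $C$, all $r\ge0$ and all unit vectors $v$.

A kernel *escapes in* $B(\Omega)\in\{L^1(\Omega),L^2(\Omega),C(\overline\Omega)\}$ if there is a nested quasi-uniform sequence of finite sets with dense union along which $\Pi_Xf\to f$ in $B(\Omega)$ for all $f\in C(\overline\Omega)$.

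The classes increase with $s$. Gaussians and band-limited kernels lie in $\mathcal G^{1/2}$, and $\mathcal G^1$ consists of the real-analytic kernels. For $\Phi\in\mathcal G^s$ and $r\ge1$, the Cauchy–Schwarz inequality gives
$$\|\partial_v^rf\|_\infty\le|\partial_v^{2r}\Phi(0)|^{1/2}\|f\|_\Phi\le C^r(r!)^s\|f\|_\Phi.\tag{2.2}$$

The native space of every kernel is dense in $C(\overline\Omega)$. Indeed, an annihilating measure $\mu$ satisfies $\int|\widehat\mu|^2\widehat\Phi=0$, and $\widehat\mu$ is entire. The following criterion therefore applies.

**Theorem 2.2** ([11, Theorem 3.2]). *Along a nested sequence of finite sets with dense union, $\Pi_Xf\to f$ in $B(\Omega)$ for all $f\in C(\overline\Omega)$ if and only if the norms $\|\Pi_X\|_{C\to B}$ are bounded.*

### 2.2 Bounds for polynomials and smooth functions on scattered nodes

Let $p\in\mathcal P_m$ with $m\ge1$. The inequalities of Chebyshev and V. A. Markov [4] give
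$$\|p\|_{B(x,\lambda a)}\le(2\lambda)^m\|p\|_{B(x,a)},\qquad \|\partial_v^rp\|_S\le\frac{(2m^2/R)^r}{r!}\|p\|_S,\tag{2.3}$$
where $\lambda\ge1$ and $S$ is a segment of length $R$ and direction $v$. We also have
$$\|\nabla p\|_\Omega\le Cm^2\|p\|_\Omega,\qquad \|p\|_\Omega\le Cm^{2N}\|p\|_{L^1(\Omega)},\qquad \|\nabla p\|_{L^2(\Omega)}\le Cm^2\|p\|_{L^2(\Omega)}.\tag{2.4}$$
The first bound is Markov's inequality on the cones. It shows that $|p|\ge\|p\|_\Omega/2$ on some cone of radius $cm^{-2}$, which gives the second. For the third, fix finitely many directions such that every cone of half-angle $\eta$ contains $N$ independent ones. Apply the univariate $L^2$ Markov inequality on all maximal segments in $\Omega$ of length at least $R$ in these directions, and use Fubini's theorem.

We use two further results.

- **Madych–Nelson lemma** [15, Lemma 1]. There are $a_N\in\mathbb N$ and $C_N$ with the following property. If each of the $(a_Nr)^N$ equal subcubes of a cube $Q$ contains a node, then $\|p\|_Q\le C_N^r\|p\|_{X\cap Q}$ for all $p\in\mathcal P_{r-1}$.
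- **Sampling inequality** [2, Theorem 4.1]. For small $h$ and $u\in W_2^N(\Omega)$, we have $\|u\|_{L^2(\Omega)}\le C(h^N|u|_{W_2^N(\Omega)}+h^{N/2}|u|_X)$.

The next lemma derives what we need from them. Part (a) is an estimate of the type found in [15, 19].

**Lemma 2.3.** *For every finite $X\subset\Omega$ with sufficiently small fill distance $h$:*

*(a) If $\Phi\in\mathcal G^s$ with $s\ge1$, then $\|f-\Pi_Xf\|_\Omega\le\exp(-ch^{-1/s})\|f\|_\Phi$.*

*(b) If $mh\le c$, then $\|p\|_\Omega\le e^{C(1+m^2h)}\|p\|_X$ for $p\in\mathcal P_m$.*

*(c) If $m^2h\le c$, then $\|p\|_{L^2(\Omega)}\le Ch^{N/2}|p|_X$ for $p\in\mathcal P_m$.*

*Proof.* Let $1\le r\le c/h$ and $x\in\Omega$. The set $\mathcal C_x\cap B(x,Crh)$ contains a cube $Q$ of side $3a_Nrh$, and each subcube of side $3h$ contains a node. For smooth $g$, let $D_r$ be the supremum of $|\partial_v^rg|$ along the segments $[x,x+Rv]\subset\mathcal C_x$.

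The Taylor polynomial of $g$ at $x$ of degree $r-1$ is bounded on $X\cap Q$ by $\|g\|_X+(Crh)^rD_r/r!$. Its value at $x$ is $g(x)$. The Madych–Nelson lemma and (2.3) thus give
$$|g(x)|\le C^r\big(\|g\|_X+h^rD_r\big).$$

For (a), take $g=f-\Pi_Xf$. By (2.2), the right side is at most $(Chr^s)^r\|f\|_\Phi$. Choose $r=\lfloor c_1h^{-1/s}\rfloor$ with $c_1$ small.

For (b), (2.3) gives $\|p\|_\Omega\le C^r\|p\|_X+(Cm^2h/r)^r\|p\|_\Omega$. Choose $r=\lceil2Cm^2h\rceil$ and absorb the last term.

For (c), insert $|p|_{W_2^N(\Omega)}\le Cm^{2N}\|p\|_{L^2(\Omega)}$ into the sampling inequality and absorb this term. ∎

## 3 Obstructions to escaping the native space

Instability arises at the boundary, where separated nodes are too sparse to control polynomials of high degree. The critical degree depends on the shape of the boundary.

**Definition 3.1.** The domain $\Omega$ *has a corner* if there are $z\in\overline\Omega$ and an affine function $\ell$ such that $\ell(z)=0$ and $|x-z|\le C\ell(x)$ on $\Omega$.

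Intervals and polytopes have a corner at each vertex of their convex hull. Every bounded domain satisfies the weaker condition
$$|x-z|^2\le C\ell(x)\qquad(x\in\Omega).\tag{3.1}$$
To see this, take $z\in\overline\Omega$ of maximal modulus and $\ell(x)=z\cdot(z-x)$.

**Lemma 3.2.** *Let $X$ be $\rho$-uniform with $h$ small, and let $1\le m\le1/h$.*

*(a) If $\Omega$ has a corner and $m^2h$ is sufficiently large, there is $p\in\mathcal P_m$ with $\|p\|_\Omega=1$ and $\|p\|_X\le e^{-cm^2h}$.*

*(b) Put $\xi=mh/\log(1/h)$. If $\xi^{2N}/h$ is sufficiently large, there is $p\in\mathcal P_m$ with $\|p\|_\Omega=1$ and $\|p\|_X\le e^{-cm\xi^N}$.*

*Proof.* Take $z,\ell$ from Definition 3.1 in case (a) and from (3.1) in case (b). Scale $\ell$ so that $0\le\ell\le1$ on $\Omega$ and $|\nabla\ell|\le1$. For $\nu\in\mathbb N$, let
$$w=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2,\qquad \ell=\sin^2\theta .$$
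This is a polynomial of degree $\nu-1$ in $\ell$, and $0\le w\le(\nu^2\ell)^{-1}$ on $\Omega$. Choose a ball $B_0\subset\Omega\cap B(z,\nu^{-2})$ of radius $c\nu^{-2}$. On $B_0$ we have $\nu\theta\le\pi/2$, and hence $w\ge4/\pi^2>1/3$.

(a) Let $d=A\nu^{-2}$ with $A\geq1$, and suppose for now that $d\ge h$. At most $C(d/h)^N$ nodes satisfy $\ell<d$. By counting dimensions, they are zeros of some $u\in\mathcal P_r$ with $\|u\|_{B_0}=1$ and $d/h\le r\le C_1d/h$. At all other nodes, (2.3) gives $|u|\le(C_2\nu^2\ell)^r$. Here $C_1,C_2\ge1$ do not depend on $A$.

Take $A=27C_2$ and $p=uw^{2r}$. Then
$$\|p\|_X\le27^{-r},\qquad\|p\|_\Omega\ge9^{-r},\qquad\deg p\le2r\nu\le\frac{2C_1A}{\nu h}.$$
The choice $\nu=\lceil2C_1A/(mh)\rceil$ gives $\deg p\le m$ and $d/h\ge cm^2h\ge1$. Normalizing $p$ proves (a).

(b) Let $d=(c_1\xi)^{2N}$ with a small constant $c_1$, so that $h\le d\le1$. Put $\nu=\lceil3/\sqrt d\,\rceil$. By (3.1), the nodes with $\ell<d$ lie in a cylinder of height $Cd$ and radius $C\sqrt d$. There are at most $Cd^{(N+1)/2}h^{-N}$ of them. They are therefore zeros of some $u\in\mathcal P_r$ with $\|u\|_{B_0}=1$ and $r\asymp d^{(N+1)/(2N)}/h$.

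By (2.3), $\|u\|_\Omega\le(C/d)^r\le h^{-2r}$. At all other nodes $w\le1/9$. With $J=\lceil3r\log(1/h)\rceil$, the polynomial $p=uw^J$ satisfies
$$\frac{\|p\|_X}{\|p\|_\Omega}\le h^{-2r}3^{-J}\le h^r,\qquad \deg p\le\frac{Cr\log(1/h)}{\sqrt d}\le Cc_1m.$$
Fix $c_1$ so that the degree is at most $m$. Since $r\log(1/h)\ge cm\xi^N$, normalizing $p$ proves (b). ∎

**Theorem 3.3.** *Let $\Phi\in\mathcal G^s$, and let $X$ be $\rho$-uniform with $n$ sufficiently large.*

*(a) If $\Omega$ has a corner and $1\le s<2$, then*
$$\log\|\Pi_X\|_{C\to L^1}\ge c\,\frac{n^{(2/s-1)/N}}{\log^2n}.$$

*(b) For every bounded Lipschitz domain and $1\le s<2N/(2N-1)$,*
$$\log\|\Pi_X\|_{C\to L^1}\ge c\,\frac{n^{(N+1)/(Ns)-1}}{\log^{2N+1}n}.$$

*Both powers of $n$ are positive, and the same bounds hold for $\log\Lambda_X$. In either case $\Phi$ escapes in none of $L^1(\Omega)$, $L^2(\Omega)$ and $C(\overline\Omega)$.*

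*Proof.* Let $m=\lfloor c_1h^{-1/s}/\log(1/h)\rfloor$ with $c_1>0$ small. In case (a), $m^2h\to\infty$. In case (b), $\xi^{2N}/h\to\infty$ because $2N(1-1/s)<1$. Let $p$ be the polynomial from Lemma 3.2.

Choose a cube $\omega_0+[-a,a]^N$ on which $\widehat\Phi\ge c$. With $\operatorname{sinc}y=(\sin y)/y$, set
$$f(x)=e^{i\omega_0\cdot x}\,p(x)\prod_{k=1}^N\Big(\operatorname{sinc}\frac{ax^{(k)}}{m+1}\Big)^{m+1},$$
where $x^{(k)}$ are the coordinates of $x$. The product equals $1-O(1/m)$ on $\Omega$, so $|p|/2\le|f|\le|p|$ there. By (2.3),
$$|f(x)|\le m^{Cm}\prod_k(1+|x^{(k)}|)^{-1}\qquad(x\in\mathbb R^N).$$
The transform $\widehat f$ is supported in the chosen cube. Hence $\|f\|_\Phi\le m^{Cm}$ in the complexified native space.

For $c_1$ small, Lemma 2.3(a) gives $\|f-\Pi_Xf\|_\Omega\le\exp(-ch^{-1/s})$. Using (2.4), and separating real and imaginary parts, we obtain
$$cm^{-2N}\le\|\Pi_Xf\|_{L^1(\Omega)}\le2\|\Pi_X\|_{C\to L^1}\|p\|_X .$$
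Insert the bounds for $\|p\|_X$ and use (2.1). The factor $m^{-2N}$ is absorbed by the exponential. The last assertion follows from Theorem 2.2. ∎

## 4 Approximating continuous functions by smooth kernel interpolation in the $L^2$-norm

### 4.1 Lacunary sums of kernels

All our examples have the form $\sum_j\varepsilon_j\Psi_j$, where the $j$-th term is adapted to one node density. Later terms can be made negligible at that density. Earlier terms cannot, because they are much larger than the $j$-th. The following lemma replaces their effect by a polynomial of controlled degree.

**Lemma 4.1.** *Let $\Phi_-\in\mathcal G^{1/2}\cup\{0\}$ and $D>0$. There is $L_0=L_0(\Phi_-,D)$ such that the following holds for $L\ge L_0$, with*
$$\varepsilon=e^{-L},\qquad m=\lceil8L/\log L\rceil .$$
*Let $\Omega\subset B(0,D)$ and $n\le e^{L/4}$. Let $\Psi$ be a kernel with $\Psi(0)\le e^{L/4}$ and $\Psi_X\ge\frac12\mathrm{Id}$. Write*
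$$\Phi=\Phi_-+\varepsilon\Psi,\qquad I=\Pi_X^\Psi,\qquad E(f,g)=(f|_X)^\top\Psi_X^{-1}\,g|_X .$$
*Then for each $f$ with $\|f\|_X\le1$ there is $p\in\mathcal P_m$ such that*
$$\|\Pi_X^\Phi f-If-(p-Ip)\|_\Omega\le\varepsilon,\qquad E(p,p)\le E(f,p)+\varepsilon.\tag{4.1}$$

*Proof.* If $\Phi_-=0$, take $p=0$. Otherwise write
$$\Pi_X^\Phi f=u+\sum_i\alpha_i\Psi(\cdot-x_i),\qquad u=\varepsilon^{-1}\sum_i\alpha_i\Phi_-(\cdot-x_i).$$
The interpolation conditions give $\Pi_X^\Phi f=u+I(f-u)$ and
$$E(f-u,u)=\sum_i\alpha_iu(x_i)=\varepsilon\|u\|_{\Phi_-}^2\ge0 .$$
By the Cauchy–Schwarz inequality, both $E(u,u)$ and $\varepsilon\|u\|_{\Phi_-}^2$ are at most $E(f,f)\le2n$.

Let $p$ be the Taylor polynomial of $u$ at $0$ of degree $m-1$. Since $\frac12\log m!=(4+o(1))L$, estimate (2.2) gives, for large $L$,
$$\|u-p\|_\Omega\le(C_{\Phi_-}D)^m(m!)^{-1/2}(2n/\varepsilon)^{1/2}\le\varepsilon^3 .$$
Consequently $\|I(u-p)\|_\Omega\le2n\Psi(0)\varepsilon^3$ and $E(u-p,u-p)\le2n\varepsilon^6$. The latter implies $|E(f-p,p)-E(f-u,u)|\le8n\varepsilon^3$. These bounds prove (4.1). ∎

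**Lemma 4.2.** *Let $s\geq1$ and $\sigma_j\ge2^j$. Let $\Psi_j$ be kernels with $\widehat\Psi_j$ supported in $\{|\omega|\le2\sigma_j\}$ and $\Psi_j(0)+\|\Psi_j\|_{L^1}\le C\sigma_j$. Then $\sum_j\exp(-\sigma_j^{1/s})\Psi_j\in\mathcal G^s$.*

*Proof.* We have $\|\partial_v^r\Psi_j\|_\infty\le(2\sigma_j)^r\Psi_j(0)$ and $\sigma^r\exp(-\frac12\sigma^{1/s})\le C^r(r!)^s$. The remaining series $\sum_j\sigma_j\exp(-\frac12\sigma_j^{1/s})$ converges, which also gives integrability. ∎

We next record how narrow bumps interact with the nodes. Let $\phi$ be a radial Schwartz kernel with $0\le\phi\le\phi(0)=1$. We use either $e^{-|x|^2}$ or a fixed such kernel $\phi_0$ with spectrum in the unit ball. The latter is obtained by squaring and normalizing the inverse transform of a nonnegative radial bump of small support.

Let $\Theta$ be even and bounded, and let $\sigma q\ge1$. Given $x$, let $x_i$ be a nearest node and put $\lambda=\phi(\sigma(x-x_i))\in[0,1]$. All other nodes have distance at least $q$ from $x$. Summing over shells of width $q$ gives
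$$|\Theta(x-x_i)-\lambda|+\sum_{k\ne i}|\Theta(x-x_k)|\le\delta:=\frac{C}{\sigma q}+n\|\Theta-\phi(\sigma\,\cdot)\|_\infty.\tag{4.2}$$
In particular, the symmetric matrix $\Theta_X-\mathrm{Id}$ has norm at most $\delta$ on $\ell^\infty$ and on $\ell^2$.

### 4.2 Quasi-uniform nodes adapted to a smooth boundary

Near a smooth boundary, separated nodes can be placed at many different depths. They then control polynomials of degree well above $h^{-1/2}$. Our construction combines weighted random sampling, as in [5, 9], with a thinning step that enforces separation.

We use the matrix Bernstein inequality [21, Theorem 1.4] in the following form. If $S_k$ are independent centered symmetric $D\times D$ matrices with $\|S_k\|\le\beta$ and $\|\sum_k\mathbb ES_k^2\|\le\beta$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kS_k\Big)\ge\tau\Big)\le D\,e^{-\tau^2/(3\beta)}\qquad(0<\tau\le1).\tag{4.3}$$

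**Lemma 4.3.** *Let $N\ge2$, let $\partial\Omega$ be of class $C^2$, let $Y\subset\Omega$ be finite, and let $A_0>0$. Suppose that $a>0$ is sufficiently small, $m\geq1$, and*
$$m^Na^{N-1/2}\le A_0\log^{-2}(1/a).$$
*Then there is $X\supset Y$ in $\Omega$ with $a/2\le q\le h\le a$ and*
$$\|p\|_{L^2(\Omega)}\le Ch^{N/2}|p|_X\qquad(p\in\mathcal P_m),$$
*where $C$ depends only on $\Omega$.*

*Proof.* Put $d(x)=\operatorname{dist}(x,\partial\Omega)$. We first show that
$$\sqrt{d(x)}\,p(x)^2\le Cm^N\|p\|_{L^2(\Omega)}^2.\tag{4.4}$$
For the unit ball, consider $g(x,y)=yp(x)^2$ on the sphere $\mathbb S^N$. Its $L^1$-norm is twice the integral of $p^2$ over the ball. Nikolskii's inequality $\|g\|_\infty\le Cm^N\|g\|_{L^1(\mathbb S^N)}$ for spherical polynomials of degree at most $2m+1$ gives (4.4). In general, each $x\in\Omega$ lies in a ball of fixed radius inside $\Omega$, at distance at least $cd(x)$ from the boundary of that ball.

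Let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,Y)\ge a\}$. Every cube $Q$ of the grid $a\mathbb Z^N$ satisfies $\int_{Q\cap\Omega}d^{-1/2}\le Ca^{N-1/2}$. Since $Y$ is fixed, (4.4) implies that $\int_{\Omega'}p^2\ge\frac12\int_\Omega p^2$ for small $a$. Put $\mu_Q=\int_{Q\cap\Omega'}d^{-1/2}$. Distinguishing the cases $d(x)\ge2\sqrt Na$ and $d(x)<2\sqrt Na$ gives
$$\mu_Q\sqrt{d(x)}\le Ca^N\qquad(x\in Q\cap\Omega).\tag{4.5}$$

For each $Q$ with $\mu_Q>0$, draw $Z_Q\in Q\cap\Omega'$ with density $d^{-1/2}/\mu_Q$. Give every grid cube a uniform random label in $[0,1]$, all choices being independent. Let $\chi_Q$ indicate that $Q$ has the largest label in the block of $3^N$ cubes centered at $Q$. Selected cubes are at distance at least $a$ from each other.

On $\mathcal P_m\subset L^2(\Omega)$, consider the quadratic forms
$$A_Q(p)=\chi_Q\,\mu_Q\sqrt{d(Z_Q)}\,p(Z_Q)^2 .$$
By (4.4), their norms are at most $\beta=CA_0\log^{-2}(1/a)$. Moreover, $\mathbb EA_Q(p)=3^{-N}\int_{Q\cap\Omega'}p^2$. As operators they therefore satisfy
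$$\sum_Q\mathbb EA_Q\ge\tfrac123^{-N}\mathrm{Id},\qquad\sum_Q\mathbb EA_Q^2\le\beta\,\mathrm{Id}.$$

Within each of the $3^N$ residue classes of cubes modulo $3$, the $A_Q$ are independent. Apply (4.3) to $\mathbb EA_Q-A_Q$ in each class, with $\tau=9^{-N}/4$. The total failure probability is at most $Ca^{-N}e^{-c/\beta}$, which is less than $1$ for small $a$. Hence some outcome satisfies $\sum_QA_Q\ge\frac143^{-N}\mathrm{Id}$.

Extend $Y\cup\{Z_Q:\chi_Q=1\}$ to a maximal $a$-separated set $X\subset\Omega$. The claim follows from (4.5). ∎

### 4.3 Bounding the interpolation operators

**Theorem 4.4.** *For every $N\geq1$ and $s\in[1,2]$ there is a radial kernel $\Phi\in\mathcal G^s$ with the following properties.*

*(a) If $s<2$, every quasi-uniform sequence $(X_n)$ in any bounded Lipschitz domain has a subsequence along which*
$$\log\Lambda_{X_n}\le C\,\frac{n^{(2/s-1)/N}}{\log^2n}.$$

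*(b) If $s=2$, every such sequence has a subsequence along which $\|\Pi_{X_n}\|_{C\to L^2}$ is bounded.*

*(c) If $N\ge2$ and $s=2N/(2N-1)$, then $\Phi$ escapes in $L^2(\Omega)$ for every bounded $C^2$ domain $\Omega$.*

*Proof.* Put
$$\Phi=\sum_j\varepsilon_j\phi_0(\sigma_j\,\cdot),\qquad\varepsilon_j=e^{-L_j},\qquad L_j=\sigma_j^{1/s}.$$
Let $\Phi_{<j}$ be the sum of the terms before the $j$-th, and let $\varepsilon_0=1$. Choose $\sigma_j\ge2^j$ inductively so that $L_j\ge L_0(\Phi_{<j},j)$ and $\varepsilon_j\le2^{-j}\varepsilon_{j-1}^2$. Lemma 4.2 gives $\Phi\in\mathcal G^s$. At level $j$ we have
$$\Phi=\Phi_{<j}+\varepsilon_j\Psi,\qquad\|\Psi-\phi_0(\sigma_j\,\cdot)\|_\infty\le\varepsilon_j .$$

Let $X$ be $\rho$-uniform with $A\le\sigma_jh\le A'$, where $A,A'$ are fixed and $A$ is large in terms of $\rho$. For large $j$, (4.2) holds for $\Theta=\Psi$ with $\delta\le1/2$. The coefficient vector of $Ig$ then has $\ell^\infty$-norm at most $2\|g\|_X$ and $\ell^2$-norm at most $2|g|_X$. We also have $\sum_i|\Psi(\cdot-x_i)|\le2$ and $\int_\Omega|\Psi(\cdot-x_i)|\le Ch^N$. With the Cauchy–Schwarz inequality these facts give
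$$\|Ig\|_\Omega\le4\|g\|_X,\qquad\|Ig\|_{L^2(\Omega)}\le Ch^{N/2}|g|_X .$$

Let $\|f\|_X\le1$. Lemma 4.1 applies with $m\asymp h^{-1/s}/\log(1/h)$. The second inequality in (4.1) gives $|p|_X\le C\sqrt n$. The first then gives
$$\|\Pi_Xf\|_\Omega\le C+C\|p\|_\Omega,\qquad\|\Pi_Xf\|_{L^2(\Omega)}\le C+\|p\|_{L^2(\Omega)}.\tag{4.6}$$

For (a) and (b), take $n=\lfloor c_1\sigma_j^N\rfloor$ with $c_1$ small. By (2.1), the condition on $\sigma_jh$ holds. In (a), $mh\to0$, so Lemma 2.3(b) gives $\|p\|_\Omega\le C\sqrt n\,e^{Cm^2h}$. In (b), $m^2h\to0$, so Lemma 2.3(c) gives $\|p\|_{L^2(\Omega)}\le C$. Both claims follow from (4.6).

For (c), take $\rho=2$ and $a=2A/\sigma_j$. Then $m^Na^{N-1/2}\le C\log^{-N}(1/a)$. Apply Lemma 4.3 repeatedly, each time with $Y$ the previous node set and with a sufficiently large level $j$. This produces nested $2$-uniform sets with $h\to0$ and $\|p\|_{L^2(\Omega)}\le C$. Now use (4.6) and Theorem 2.2. ∎

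Part (a) shows that the order in Theorem 3.3(a) cannot be improved within $\mathcal G^s$. The other two parts determine the $L^2$ thresholds.

**Theorem 4.5.** *Let $s\ge1$. If $\Omega$ has a corner, some kernel in $\mathcal G^s$ escapes in $L^2(\Omega)$ if and only if $s\ge2$. If $\partial\Omega$ is of class $C^2$, this happens if and only if $s\ge2N/(2N-1)$.*

*Proof.* Necessity is Theorem 3.3. Sufficiency follows from Theorem 4.4(b), applied to a nested sequence and combined with Theorem 2.2, and from Theorem 4.4(c). For $N=1$ the two assertions coincide. ∎

## 5 Approximating continuous functions by smooth kernel interpolation in the $C$-norm

In the supremum norm we must make the term $p-Ip$ in (4.1) small. Narrow bumps alone do not achieve this, because $Ip$ nearly vanishes between the nodes. We therefore add the potential kernel of a Gaussian random walk.

### 5.1 A sum of Gaussians with a maximum principle

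Fix the dimension $N$. For a large integer $M$, put
$$\kappa=\log\log M,\qquad\gamma=\frac1{\kappa M},\qquad t=\Big(\frac{\kappa^2}{M}\Big)^{2/N},\qquad\theta=e^{-t},\qquad\sigma=M^{1/N}\sqrt{\log M}.$$
With $g_\tau(x)=(2\pi\tau)^{-N/2}e^{-|x|^2/(2\tau)}$, define
$$\Gamma=\gamma\sum_{l\ge1}\theta^lg_{2lt},\qquad\text{so that}\qquad\widehat\Gamma(\omega)=\frac{\gamma}{e^{t(1+|\omega|^2)}-1}\le\frac{\gamma}{t(1+|\omega|^2)}.\tag{5.1}$$

Throughout this subsection, $X$ is $\rho$-uniform with $M/\kappa\le n\le M$, and $M$ is large in terms of $\Omega$ and $\rho$. All limits are taken as $M\to\infty$, uniformly over such $X$. By (2.1),
$$cM^{-1/N}\le q\le h\le C(\kappa/M)^{1/N}=o(\sqrt t).$$
Every cube of side $\sqrt t$ contains at most $C(\sqrt t/q)^N$ nodes. By the cone condition, at least $c(\sqrt t/h)^N$ nodes lie within distance $\sqrt t$ of each point of $\Omega$. The function $b=\gamma\sum_ig_{t/2}(\cdot-x_i)$ therefore satisfies
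$$0\le b\le C/\kappa\le1\ \text{ on }\mathbb R^N,\qquad b\ge c/\kappa^2\ \text{ on }\Omega.\tag{5.2}$$

For data $f$ on $X$, define the regularized approximant
$$Sf=\sum_i\alpha_i\Gamma(\cdot-x_i),\qquad\alpha=(\mathrm{Id}+\Gamma_X)^{-1}f|_X .$$
Thus $\alpha_i=f(x_i)-Sf(x_i)$. We write $\|u\|_*$ for the norm of $W_1^2(\Omega)$ if $N=1$, and for the norm of $W_\infty^2(\Omega)$ if $N\ge2$.

**Proposition 5.1.** *There is $\beta>0$, depending only on $\Omega$, such that for all data $f$ and all $u\in C^\infty(\mathbb R^N)$:*

*(a) $\|Sf\|_\infty\le\|f\|_X$ and $\|\nabla Sf\|_\infty\le Ct^{-1/2}\|f\|_X$.*

*(b) $|\sum_i\alpha_iu(x_i)|\le C(t/\gamma)\|f\|_X\|u\|_*$.*

*(c) $\|u-Su\|_\Omega\le Ct^\beta\|u\|_{W_\infty^1(\Omega)}$.*

*Proof.* **Step 1: Positivity.** The bounded function
$$y=\gamma\sum_i\alpha_i\sum_{l\ge1}\theta^lg_{(2l-1)t}(\cdot-x_i)$$
satisfies $Sf=g_t*y$ and
$$y=\theta\,g_{2t}*y+\theta\gamma\sum_i\alpha_ig_t(\cdot-x_i).\tag{5.3}$$
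Insert $\alpha_i=f(x_i)-(g_t*y)(x_i)$ and use the identity
$$g_t(x-x_i)\,g_t(x_i-x')=g_{2t}(x-x')\,g_{t/2}\Big(\frac{x+x'}2-x_i\Big).$$
This gives $y=\theta Ty+\theta\gamma\sum_if(x_i)g_t(\cdot-x_i)$, where
$$Ty(x)=\int g_{2t}(x-x')\Big(1-b\Big(\frac{x+x'}2\Big)\Big)y(x')\,dx' .$$
By (5.2), $T$ is a positive operator. The same identity shows that $1-T1=\gamma\sum_ig_t(\cdot-x_i)$. The Neumann series for $\theta T$ now gives
$$|y|\le\|f\|_X\sum_{l\ge0}T^l(1-T1)\le\|f\|_X .$$
Since $Sf=g_t*y$, this proves (a). The series also gives the representation
$$Sf=\sum_{l\ge0}\theta^{l+1}\sum_if(x_i)\,a_{l,i},\qquad a_{l,i}=\gamma\,g_t*T^l[g_t(\cdot-x_i)],$$
where
$$0\le a_{l,i}\le\gamma g_{(2l+2)t}(\cdot-x_i),\qquad\sum_{l<K}\sum_ia_{l,i}=1-e_K,\qquad e_K:=g_t*T^K1\geq0.\tag{5.4}$$

**Step 2: The coefficient bound.** Let $\|f\|_X\le1$, so that $|y|\le1$ and $|\alpha_i|\le2$. By Stein's extension theorem [20, Chapter VI] and a cutoff, replace $u$ by an extension of $u|_\Omega$ with support in a fixed ball and with corresponding Sobolev norm at most $C\|u\|_*$. Testing (5.3) against $u$ gives
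$$\theta\gamma\Big|\sum_i\alpha_i(g_t*u)(x_i)\Big|\le\|u-\theta g_{2t}*u\|_{L^1}\le t\big(\|u\|_{L^1}+\|\Delta u\|_{L^1}\big)\le Ct\|u\|_* .$$
It remains to show that $\gamma\sum_i|(g_t*u-u)(x_i)|\le Ct\|u\|_*$. We use
$$g_t*u-u=\tfrac12\int_0^tg_\tau*\Delta u\,d\tau .$$
For $N\ge2$ the bound follows from $\gamma n\le1$. For $N=1$, separation gives $\sum_ig_\tau(x_i-x)\le C(q^{-1}+\tau^{-1/2})$ for all $x$. The sum in question is then at most $C\gamma(t/q+\sqrt t)\|u''\|_{L^1}$. This suffices because $\gamma\le Cq$ and $q\le\sqrt t$.

**Step 3: Localization of the weights.** Let $K=\lceil t^{-1/2}\rceil$ and $x\in\Omega$. We show that $e_K(x)\le Ct^\beta$. If $W$ is Brownian motion started at $x$, then
$$e_K(x)=\mathbb E\prod_{l=1}^K\big(1-b(Z_l)\big),\qquad Z_l=\tfrac12\big(W_{(2l-1)t}+W_{(2l+1)t}\big).$$
Put $r_k=4^kt^{3/8}$, and let $k_0\asymp\log(1/t)$ be maximal with $r_{k_0}\le t^{1/3}$. Let $\zeta_k$ be the exit time of $W$ from $B(x,r_k)$. For $0\le k<k_0$, let $F_k$ be the event that

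- $W$ stays in $B(x,3r_k)$ during $[\zeta_k,\zeta_k+2r_k^2]$, and
- $W$ stays in $\mathcal C_x$ during $[\zeta_k+r_k^2,\zeta_k+2r_k^2]$.

Given the path up to time $\zeta_k$, this event has probability at least some $\pi_0=\pi_0(N,\eta)>0$. Indeed, after scaling to $r_k=1$, it suffices to stay within $\frac12\sin\eta$ of a path that moves linearly to the unit point on the axis of the cone and then rests. These paths have speed at most $2$, so the strong Markov property and the Cameron–Martin formula give a uniform bound.

The event $F_k$ is determined by time $\zeta_{k+1}$. Hence the probability that no $F_k$ occurs is at most $(1-\pi_0)^{k_0}$. Moreover, $\mathbb E\zeta_{k_0}=r_{k_0}^2/N$, so $\mathbb P(\zeta_{k_0}>\sqrt t)\le t^{1/6}$.

Outside these two exceptional events, $W$ stays in $\mathcal C_x$ during a subinterval of $[0,\sqrt t]$ of length $t^{3/4}$. By convexity, at least $t^{-1/4}/3$ of the points $Z_1,\dots,Z_K$ then lie in $\mathcal C_x$. With (5.2) we obtain, for some $\beta\in(0,1/6]$,
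$$e_K(x)\le(1-\pi_0)^{k_0}+t^{1/6}+\exp(-ct^{-1/4}\kappa^{-2})\le Ct^\beta .$$

**Step 4: Approximation.** By (5.4),
$$|Su(x)-u(x)|\le\big(2e_K(x)+Kt\big)\|u\|_\Omega+\sum_{l<K}\sum_ia_{l,i}(x)\,|u(x_i)-u(x)| .$$
The terms with $|x-x_i|\ge t^{1/5}$ have total weight at most $Kt^{-N/2}\exp(-t^{-1/10}/6)$, again by (5.4). For the other terms, $|u(x_i)-u(x)|\le Ct^{1/5}\|u\|_{W_\infty^1(\Omega)}$ because $\Omega$ is Lipschitz. This proves (c). ∎

Adding a narrow bump turns the regularized approximant into an interpolant.

**Proposition 5.2.** *Let $\Psi=\Theta+\Gamma$ be a kernel with $\|\Theta-\phi(\sigma\,\cdot)\|_\infty\le M^{-2}$. Define $I$ and $E$ as in Lemma 4.1. Then*
$$\tfrac12\mathrm{Id}\le\Psi_X\le2(\mathrm{Id}+\Gamma_X)\le\frac4t\,\mathrm{Id}.\tag{5.5}$$
*For $\|f\|_X\le1$ and smooth $u$,*
$$\|If\|_\Omega\le1+o(1),\qquad\|u-Iu\|_\Omega\le C\|u-Su\|_\Omega,\qquad|E(f,u)|\le C\frac t\gamma\|u\|_*.\tag{5.6}$$

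*Proof.* In (4.2) we have $\delta\to0$, which gives the first two inequalities of (5.5). The third holds because $\gamma\sum_ig_{2lt}(\cdot-x_i)=g_{2lt-t/2}*b\le1$. The row sums of $\Gamma_X$ are therefore at most $\sum_{l\ge1}\theta^l\le1/t$.

For arbitrary data $f$, let $\alpha=\Psi_X^{-1}f|_X$ and $\tilde f=(\mathrm{Id}+\Gamma_X)\alpha$. Then $\|\tilde f-f\|_X\le\delta\|\alpha\|_\infty$ and $\alpha=\tilde f-S\tilde f$ on $X$. Proposition 5.1(a) gives $\|\alpha\|_\infty\le\|f-Sf\|_X+2\delta\|\alpha\|_\infty$, and so
$$\|\alpha\|_\infty\le2\|f-Sf\|_X\le4\|f\|_X .$$
For $x\in\Omega$, with $x_i$ and $\lambda$ as in (4.2),
$$|If(x)-S\tilde f(x)-\lambda\alpha_i|\le\delta\|\alpha\|_\infty .$$
Hence $\|If-Sf\|_\Omega\le C\|f-Sf\|_X$, which proves the second bound in (5.6).

For the first bound, write
$$S\tilde f(x)+\lambda\alpha_i=(1-\lambda)S\tilde f(x)+\lambda\tilde f(x_i)+\lambda\big(S\tilde f(x)-S\tilde f(x_i)\big).$$
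By Proposition 5.1(a), its modulus is at most $(1+Ch/\sqrt t)\|\tilde f\|_X\le1+o(1)$. The third bound is Proposition 5.1(b) for the data $\tilde f$, since $E(f,u)=\sum_i\alpha_iu(x_i)$. ∎

### 5.2 Bounding the Lebesgue constant on Lipschitz domains

A set $J\subset\mathbb N$ has *upper density one* if $\limsup_{M\to\infty}\#(J\cap[1,M])/M=1$.

**Theorem 5.3.** *There is a function $\varphi(r)=\sum_{l\ge1}w_le^{-\lambda_lr^2}$ with $w_l,\lambda_l>0$ such that the following holds for every $N$. The kernel $\Phi=\varphi(|\cdot|)$ lies in $C^\infty(\mathbb R^N)\cap L^1(\mathbb R^N)$, and there is a set $J_N\subset\mathbb N$ of upper density one such that*
$$\lim_{n\to\infty,\ n\in J_N}\Lambda_{X_n}=1$$
*for every bounded Lipschitz domain $\Omega\subset\mathbb R^N$ and every quasi-uniform sequence $(X_n)$ in $\Omega$. In particular, $\Phi$ escapes in $C(\overline\Omega)$.*

*Proof.* **Step 1: Construction.** Let $(N_j)$ contain every positive integer infinitely often. Let $\psi_j$ be the radial profile of $e^{-\sigma^2|x|^2}+\Gamma(x)$, formed with dimension $N_j$ and a parameter $M_j$. Put
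$$L_j=\log^2M_j,\qquad\varepsilon_j=e^{-L_j},\qquad\varphi=\sum_j\varepsilon_j\psi_j .$$
Each $\psi_j$ is a positive combination of Gaussians with bounded shape parameters and geometrically decaying weights. Hence $\psi_j(|\cdot|)\in\mathcal G^{1/2}$ in every dimension. For fixed $N_j$, $N$ and $r$, its $L^1(\mathbb R^N)$-norm and $C^r(\mathbb R^N)$-norm grow at most polynomially in $M_j$, whereas $\varepsilon_j$ decays faster than any power. We may therefore choose $M_j\ge2^j$ inductively so that:

1. $L_j\ge L_0\big(\sum_{i<j}\varepsilon_i\psi_i(|\cdot|),\,j\big)$ in dimension $N_j$;
2. $\varepsilon_j\psi_j(|\cdot|)$ has $L^1$-norm and $C^j$-norm at most $2^{-j}$ in all dimensions $N\le j$;
3. $\varepsilon_j\psi_j(0)\le2^{-j}\varepsilon_iM_i^{-2}$ for all $i<j$.

Condition 2 gives smoothness and integrability. Let $J_N$ consist of the integers in the intervals $[M_j/\log\log M_j,\,M_j]$ with $N_j=N$. This set has upper density one.

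**Step 2: The Lebesgue constant.** Fix $\Omega$ and $\rho$. Let $n$ lie in the interval of a large level $j$ with $N_j=N$, and drop the index $j$. By conditions 1 and 3, $\Phi=\Phi_-+\varepsilon\Psi$ satisfies the hypotheses of Proposition 5.2 and Lemma 4.1, with $m\le\log^2M$.

Let $\|f\|_X\le1$, and let $p$ be the polynomial from (4.1). By (5.5), Lemma 2.3(c) and (2.4),
$$E(p,p)\ge\frac t4|p|_X^2\ge c\,\frac{tM}{\kappa}\,m^{-4N}\|p\|_\Omega^2 .$$
By (4.1), (5.6) and (2.4),
$$E(p,p)\le C\,t\kappa M\,m^4\|p\|_\Omega+\varepsilon .$$
Since $\varepsilon\le tM$, these inequalities give $\|p\|_\Omega\le C\kappa^2m^{4N+4}$. Proposition 5.1(c) and (5.6) now yield
$$\|p-Ip\|_\Omega\le Ct^\beta\kappa^2m^{4N+6}\to0 .$$
Thus $\|\Pi_Xf\|_\Omega\le\|If\|_\Omega+\|p-Ip\|_\Omega+\varepsilon\le1+o(1)$, uniformly in $f$. The last assertion follows from Theorem 2.2, applied to a nested sequence restricted to $n\in J_N$. ∎

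### 5.3 The critical Gevrey class on intervals and cubes

To reach $\mathcal G^2$, we must allow a degree $m$ within logarithmic factors of $h^{-1/2}$. On an interval this is possible if we use the derivative term in the energy $E$.

**Theorem 5.4.** *There are a kernel $\Phi\in\mathcal G^2$ on $\mathbb R$ and a set $J\subset\mathbb N$ of upper density one such that $\Lambda_{X_n}\to1$ along $n\in J$, for every quasi-uniform sequence $(X_n)$ in every bounded interval.*

*Proof.* **Step 1: Construction.** Let $N=1$. Fix a smooth even cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\Gamma^\sigma$ by $\widehat{\Gamma^\sigma}=\chi(\cdot/\sigma)\widehat\Gamma$. Since $t\sigma^2=\kappa^4\log M$, formula (5.1) gives, for large $M$,
$$\|\Gamma-\Gamma^\sigma\|_\infty\le\tfrac12M^{-2},\qquad\Gamma^\sigma(0)+\|\Gamma^\sigma\|_{L^1}\le C\gamma/t\le C\sigma .$$
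Let $\Psi_j=\phi_0(\sigma\,\cdot)+\Gamma^\sigma$ and $\sigma_j=\sigma$ be formed with a parameter $M_j$. Put
$$L_j=\sqrt{\sigma_j},\qquad\varepsilon_j=e^{-L_j},\qquad\Phi=\sum_j\varepsilon_j\Psi_j .$$
Choose $M_j\ge2^j$ inductively so large that $L_j\ge L_0(\sum_{i<j}\varepsilon_i\Psi_i,\,j)$ and $\varepsilon_j\Psi_j(0)\le2^{-j}\varepsilon_iM_i^{-2}$ for all $i<j$. Lemma 4.2 gives $\Phi\in\mathcal G^2$. Let $J$ consist of the integers in the intervals $[M_j/\log\log M_j,\,M_j]$.

Let $n$ lie in the interval of a large level $j$, and drop the index $j$. Proposition 5.2 and Lemma 4.1 apply, and now
$$m^2\le C\sigma/\log^2M=CM(\log M)^{-3/2}.\tag{5.7}$$
In particular, $m^2h\to0$. As in the previous proof, it suffices to show that $\|p-Ip\|_\Omega\to0$ for the polynomial in (4.1), uniformly over $\|f\|_X\le1$.

We write $U\lessapprox V$ for $U\le C\kappa^CV$. The quantities $h$, $q$ and $t/\gamma$ all equal $1/M$ up to such factors.

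**Step 2: Estimates in terms of the energy.** Put $\mathcal E=E(p,p)$, $v=Sp$ and $\alpha=(p-v)|_X$. By (5.5) and (5.1),
$$2\mathcal E\ge\alpha^\top(\mathrm{Id}+\Gamma_X)\alpha=|p-v|_X^2+\|v\|_\Gamma^2\ge|p-v|_X^2+\frac t\gamma\|v\|_{W_2^1(\mathbb R)}^2 .$$
Hence $|p-v|_X^2\le2\mathcal E$ and $\|v\|_{W_2^1(\mathbb R)}^2\lessapprox M\mathcal E$.

Order the nodes increasingly. The mean value theorem gives points $\xi_i\in(x_i,x_{i+1})$ with
$$|p'(\xi_i)|\le\frac1{2q}\Big(|\alpha_i|+|\alpha_{i+1}|+\int_{x_i}^{x_{i+1}}|v'|\Big).$$
These points have fill distance at most $3h$. Lemma 2.3(c), applied to $p'$ on them, gives
$$\|p'\|_{L^2(\Omega)}^2\le\frac{Ch}{q^2}\big(|p-v|_X^2+h\|v'\|_{L^2}^2\big)\lessapprox M\mathcal E .$$
Integrating $(p-v)'$ from a nearest node, we obtain
$$\|p-v\|_\Omega\le|p-v|_X+\sqrt h\,\|p'-v'\|_{L^2(\Omega)}\lessapprox\sqrt{\mathcal E}.\tag{5.8}$$
Together with the bound for $v$, this also gives $\|p\|_{W_2^1(\Omega)}\lessapprox\sqrt{M\mathcal E}$.

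**Step 3: The energy is small.** For $u\in\mathcal P_m$, the Legendre expansion gives $\int_{-1}^1(1-x^2)(u')^2\le m(m+1)\int_{-1}^1u^2$. With (2.4) it follows that
$$\int_{-1}^1(1-x^2+m^{-2})(u')^2\le Cm^2\int_{-1}^1u^2 .$$
The Cauchy–Schwarz inequality then gives $\|u'\|_{L^1}\le Cm\sqrt{\log m}\,\|u\|_{L^2}$. Rescale to $\Omega$ and take $u=p'$. This shows that $\|p\|_*\lessapprox m\sqrt{M\mathcal E\log m}$.

By (4.1) and (5.6),
$$\mathcal E\lessapprox\Big(\frac{m^2\log m}{M}\Big)^{1/2}\sqrt{\mathcal E}+\varepsilon .$$
With (5.7) we conclude that $\mathcal E\lessapprox(\log M)^{-1/2}$. Finally, (5.6) and (5.8) give
$$\|p-Ip\|_\Omega\le C(\log\log M)^C(\log M)^{-1/4}\to0 .\qquad∎$$

**Theorem 5.5.** *Let $\Omega=(a,b)^N$ and $s\ge1$. Some kernel in $\mathcal G^s$ escapes in $C(\overline\Omega)$ if and only if $s\ge2$.*

*Proof.* Necessity is Theorem 3.3(a). For sufficiency, take the $N$-fold tensor product of the kernel from Theorem 5.4. It belongs to $\mathcal G^2$ by the Leibniz rule. Let $(X_n)$ be nested and quasi-uniform in $(a,b)$. The grids $X_n\times\dots\times X_n$ with $n\in J$ are nested and quasi-uniform. Their Lagrange functions are tensor products, so their Lebesgue constants equal $\Lambda_{X_n}^N$ and tend to $1$. Theorem 2.2 completes the proof. ∎

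## 6 Conclusion and outlook

Infinite smoothness does not prevent an integrable translation-invariant kernel from escaping its native space at quasi-uniform nodes. For suitable kernels and sequences, the convergence results of [11] extend exactly as far as the Gevrey class $\mathcal G^2$ on intervals and cubes. On $C^2$ domains, $L^2$-convergence extends exactly as far as $\mathcal G^{2N/(2N-1)}$. In the smaller classes, every kernel has Lebesgue constants that grow faster than any power of $n$.

Two questions remain open here. First, our upper bounds hold along subsequences. They rule out a lower bound that tends to infinity, but they do not decide whether an integrable $C^\infty$ kernel can have $\sup_n\Lambda_{X_n}<\infty$ when nodes are added one at a time. Second, Theorem 5.3 gives uniform convergence on every bounded Lipschitz domain, but we have determined the Gevrey threshold for the supremum norm only on cubes. For the disc, Theorem 3.3 excludes $s<4/3$, and the exact value is not settled.

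## References

[1] B. Adcock, R. B. Platte, A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* 39 (2019).

[2] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107 (2007).

[3] A. Bejancu. Uniformly bounded Lebesgue constants for scaled cardinal interpolation with Matérn kernels. arXiv:2009.00711.

[4] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[5] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3 (2017).

[6] D. Coppersmith, T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23 (1992).

[7] C. Dellacherie, S. Martínez, J. San Martín. *Inverse M-Matrices and Ultrametric Matrices.* Springer, 2014.

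[8] S. De Marchi, R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.* 32 (2010).

[9] M. Dolbeault, A. Cohen. Optimal sampling and Christoffel functions on general domains. arXiv:2010.11040.

[10] T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43 (2002).

[11] T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.

[12] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS* 2023.

[13] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42 (2010).

[14] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[15] W. R. Madych, S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70 (1992).

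[16] R. B. Platte. How fast do radial basis function interpolants of analytic functions converge? *IMA J. Numer. Anal.* 31 (2011).

[17] R. B. Platte, T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43 (2005).

[18] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53 (2011).

[19] C. Rieger, B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.* 32 (2010).

[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[22] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
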